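# The Generalized Linear Complementarity Problem: Least Elements under Cone Preorders and $Q_0$-Matrices with Bounded Feasible Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical block Z-matrices are known to be exactly the matrices for which every feasible Generalized Linear Complementarity Problem (GLCP) is solved by the least element of its feasible region. We extend this characterization to the preorder defined by any convex cone, assuming that no feasible region contains a descending half-line. The least element property is shown to be equivalent to a Hall-type dimension condition, and to a nested form of the Z sign pattern. For rational data and a polyhedral cone, the property can be tested in polynomial time, and when it holds a least solution can be computed in polynomial time. As a consequence, among matrices with bounded feasible regions, those for which feasibility implies solvability are characterized without any nondegeneracy assumption. For rational data they are recognized, and their problems solved, in polynomial time. They need not be hidden Z-matrices.

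**Key words:** Complementarity problems, least element theory, Z-matrices, hidden Z-matrices, $Q_0$-matrices

## 1. Introduction

Linear complementarity problems are hard in general, but some can be solved by finding the least point of a polyhedron. This paper determines when that is so for the generalized problem of Cottle and Dantzig [3]. The meaning of "least" may be given by any convex cone under which no feasible region contains a descending half-line.

Let $N$ be an $m\times n$ vertical block matrix of type $(m_1,\dots,m_n)$. Thus $N$ consists of blocks $N^1,\dots,N^n$, where $N^j$ has $m_j\ge1$ rows. Let $q\in R^m$ be partitioned in the same way. The problem GLCP$(q,N)$ asks for $z\in R^n$ with

$$Nz+q\ge0,\qquad z\ge0,\tag{1}$$

$$z_j\prod_{i=1}^{m_j}(N^jz+q^j)_i=0\qquad(j=1,\dots,n).\tag{2}$$

The set defined by (1) is the feasible region $T_q$. When all $m_j=1$, this is the ordinary linear complementarity problem.

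Ebiefung and Kostreva [7, Theorem 2] proved that $N$ is a vertical block Z-matrix if and only if every nonempty $T_q$ has a componentwise least element which satisfies (2). The square case is due to Tamir [15]. Mangasarian [11] showed that the larger class now called hidden Z-matrices can be treated by a single linear program, and Cottle and Pang [4] explained this by least elements for the order of a simplicial cone. Mohan and Neogy [12] carried that theory over to vertical block matrices. Klaus [10, Theorem 3.12] gave a dual characterization of their class.

For all these matrices feasibility implies solvability, that is, they belong to the class $Q_0$. Exact descriptions of $Q_0$ are available in special cases. Aganagić and Cottle [1] treated square matrices with nonnegative principal minors, and Fredricksen, Watson and Murty [9] treated orders less than four. Closest to our work, Doverspike and Lemke [6] found a necessary labelling condition on the faces of the cone of feasible vectors $q$ of a square matrix. They proved it sufficient under further restrictions and nondegeneracy assumptions.

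Our main result, Theorem 2, gives necessary and sufficient conditions for the least element property with respect to a convex cone $D$. The cone need not be closed or polyhedral, and it may contain lines. The only hypothesis is the absence of descending half-lines mentioned above. The nonnegative orthant gives the theorem of [7], and cones without lines give the hidden Z-matrices. Cones containing lines give a strictly larger class.

The extreme choice $D=R^n$ characterizes all $Q_0$-matrices with bounded feasible regions. For such matrices with rational entries, the mere fact that feasibility implies solvability is enough to solve every instance in polynomial time. No witness of any structure has to be supplied.

Notation and definitions are collected in Section 2. Section 3 contains the theorems, followed by examples that separate the new class from the hidden Z-matrices and show the role of the hypothesis. Section 4 summarizes the results.

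## 2. Definitions and Notation

Write $[n]=\{1,\dots,n\}$, and let $e_j$ be the $j$-th unit vector. Let $\mathcal R_j$ consist of the row $e_j^T$ and the $m_j$ rows of $N^j$. Rows are regarded as labelled, so equal vectors in different positions are different rows. For $S\subseteq[n]$ put $\mathcal R_S=\bigcup_{j\in S}\mathcal R_j$.

The *slack* of a row $a$ is $s_a(z)=az+q_a$. Here $q_a$ is the corresponding entry of $q$ for a row of $N$, and $q_a=0$ for a unit row. A point is feasible when all slacks are nonnegative. A feasible point is a solution when each $\mathcal R_j$ contains a row with zero slack.

DEFINITION 1. $N$ is a *vertical block Z-matrix* if, for each $j$, the entries of $N^j$ outside column $j$ are nonpositive. It is *hidden Z* if there are a square Z-matrix $X$ and vectors $r,s\ge0$ such that $NX$ is a vertical block Z-matrix and $r^TX+s^TNX>0$. Such an $X$ is nonsingular ([12]; see also [10, Lemma 3.11]).

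DEFINITION 2. $N$ is a *Q-matrix* if GLCP$(q,N)$ has a solution for all $q$. It is a *$Q_0$-matrix* if GLCP$(q,N)$ has a solution whenever $T_q\ne\emptyset$.

DEFINITION 3. Let $D\subseteq R^n$ be a convex cone containing $0$. Write $z\preceq z'$ if $z'-z\in D$. A point $\bar z\in T_q$ is *$D$-least* if $\bar z\preceq z$ for all $z\in T_q$. For $S\subseteq[n]$ let

$$C(S)=\{x\in D:\ ax\le0\text{ for all rows }a\notin\mathcal R_S\}.$$

The dimension of $C(S)$ is that of its linear span.

These are convex cones, and $C(S)\cap C(S')=C(S\cap S')$. In particular, $C(S)$ increases with $S$. Our hypothesis is

$$C(\emptyset)=\{0\}.\tag{B}$$

It says that no feasible region contains a half-line $\{z-tx:t\ge0\}$ with $0\ne x\in D$. It holds for every $N$ if $D=R^n_+$, or if $D=\{x:p^Tx\ge0\}$ with $p>0$. For $D=R^n$ it says that the feasible regions are bounded.

DEFINITION 4. Let $\mathcal F$ be a family of nonempty subsets of $[n]$, called *nodes*. Suppose that it contains all singletons and that any two nodes are disjoint or nested. The maximal nodes are the *roots*. The *children* of a nonsingleton node $S$ are the maximal nodes properly contained in $S$. The roots partition $[n]$, and the children of $S$ partition $S$.

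A *nested Z-system* for $(N,D)$ is such a family with a vector $x^S$ for each node, where

(i) $x^S\in C(S)$;

(ii) the vectors of the children of each nonsingleton node sum to zero;

(iii) the vectors $x^S$ span $R^n$.

A *partial system* assigns vectors only to the nodes that are not roots, and satisfies (i) and (ii). In either case we put

$$W_S=\operatorname{span}\{x^U:U\in\mathcal F,\ U\subsetneq S\},\qquad W=\sum_{S\text{ a root}}W_S .$$

Thus $W_S=\{0\}$ for a singleton. A nested Z-system whose nodes are all singletons is the same as a nonsingular Z-matrix $X$, with columns in $D$, such that $NX$ is a vertical block Z-matrix.

DEFINITION 5. For $S\subseteq[n]$, let $e_S=\sum_{j\in S}e_j$. Let $f_S\in R^m$ have entries $1$ in the blocks indexed by $S$ and $0$ elsewhere. The *test vector* of $S$ is $q_S=f_S-Ne_S$.

For $q=q_S$ the point $e_S$ is feasible, with slack $1$ on $\mathcal R_S$ and slack $0$ on all other rows. The test vectors of singletons are the vectors used in the proof of [7, Theorem 2].

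## 3. Matrix Properties

We first record the linear algebra of these systems, and then show that a nested Z-system produces least solutions.

LEMMA 1. *Let $S$ be a node of a partial system or of a nested Z-system.*

*(a) $W_S\subseteq C(S)$. Hence $W_S\subseteq D\cap(-D)$, and every row outside $\mathcal R_S$ vanishes on $W_S$.*

*(b) For each $y\in W_S$ there is $j\in S$ such that $ay\le0$ for all $a\in\mathcal R_j$.*

*(c) $\dim W_S\le|S|-1$.*

*In a nested Z-system, equality holds in (c), and*

$$R^n=\bigoplus_{S\text{ a root}}\left(W_S\oplus Rx^S\right).\tag{3}$$

*Moreover, for each nonsingleton node $S$ and each child $U_0$ of $S$,*

$$W_S=\bigoplus_{U}W_U\ \oplus\bigoplus_{U\ne U_0}Rx^U,\tag{4}$$

*where $U$ runs over the children of $S$.*

*Proof.* If $U\subsetneq S$ is a node, then $-x^U$ is the sum of the vectors of its siblings, which are also properly contained in $S$. So $W_S$ is the convex cone generated by the vectors $x^U$ with $U\subsetneq S$. Each of them lies in $C(U)\subseteq C(S)$. This proves (a).

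Statements (b) and (c) are trivial for singletons, and we proceed by induction. Write $y\in W_S$ as

$$y=\sum_U(t_Ux^U+y_U),\qquad y_U\in W_U,$$

where $U$ runs over the children. By (ii) we may subtract the smallest $t_U$ from all of them. Then all $t_U\ge0$, and $t_{U_1}=0$ for some child $U_1$. By (i) and (a), $ay\le ay_{U_1}$ for all $a\in\mathcal R_{U_1}$. The induction hypothesis for $U_1$ gives (b).

By (ii), the subspaces on the right of (4) span $W_S$. If there are $k$ children, their dimensions add up to at most $\sum_U(|U|-1)+k-1=|S|-1$. This gives (c).

In a nested Z-system the subspaces on the right of (3) span $R^n$, and their dimensions add up to at most $n$. Hence the sum is direct, and equality holds in (c) at each root. Equality at a nonsingleton node forces the sum (4) to be direct and forces equality at each child. Descending from the roots completes the proof. $\square$

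THEOREM 1. *Suppose that (B) holds and that $(N,D)$ has a nested Z-system. If $T_q\neq\emptyset$, then GLCP$(q,N)$ has a solution which is a $D$-least element of $T_q$.*

*Proof.* Call a node $S$ *tight* at $z\in T_q$ if there is no $y\in W_S$ such that $s_a(z+y)>0$ for all $a\in\mathcal R_S$. This depends only on the slacks at $z$ of the rows in $\mathcal R_S$. A feasible point is a solution exactly when all singletons are tight.

If $S$ is not tight at $z$, and $y$ is as above, then

$$z+y-\varepsilon x^S\in T_q\quad\text{for small }\varepsilon>0.\tag{5}$$

Indeed, the rows outside $\mathcal R_S$ vanish on $y$ and are nonpositive on $x^S$.

*Step 1: a least element at which all roots are tight.* This step adapts the classical argument that the feasible region of a Z-matrix is closed under taking minima.

Let $D_0\subseteq D$ be the polyhedral cone generated by all the $x^S$. It contains $W$. By (3), there is a linear form $\ell$ which vanishes on $W$ and equals $1$ on each root vector.

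Take $z^0\in T_q$. The polyhedron $P=T_q\cap(z^0-D_0)$ is nonempty, and its recession cone is contained in $-C(\emptyset)=\{0\}$. So $P$ is compact. Let $\bar z$ minimize $\ell$ on $P$.

Given $z\in T_q$, use (3) to write $z-\bar z=\sum_S v_S$, where $S$ runs over the roots and $v_S=t_Sx^S+y_S$ with $y_S\in W_S$. Then $v_S\in C(S)$ if $t_S\ge0$, and $-v_S\in C(S)$ if $t_S<0$. Put

$$z'=\bar z+\sum_{t_S<0}v_S=z-\sum_{t_S\ge0}v_S .$$

For a row $a$ belonging to a root with $t_S\ge0$, the first expression gives $s_a(z')\ge s_a(\bar z)$. For a row belonging to a root with $t_S<0$, the second gives $s_a(z')\ge s_a(z)$. Thus $z'\in T_q$.

Also $z'\in\bar z-D_0$, so $z'\in P$. Since $\ell(z')=\ell(\bar z)+\sum_{t_S<0}t_S$, no $t_S$ is negative. Hence $z-\bar z\in D_0$.

It follows that $\bar z$ is $D$-least, and that the minimizers of $\ell$ on $T_q$ are the points of $T_q\cap(\bar z+W)$. All these points are $D$-least, because $W\subseteq D\cap(-D)$. Every root is tight at each of them, since otherwise (5) would decrease $\ell$.

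*Step 2: passing from a node to its children.* Suppose that a nonsingleton node $S$ is tight at $z\in T_q$. Put $F=T_q\cap(z+W_S)$. This polyhedron is compact, by (B) and Lemma 1(a).

We claim that some child $U_0$ of $S$ is tight at every point of $F$. Suppose not. Then for each child $U$ there are $z^U\in F$ and $y^U\in W_U$ such that

$$s_a(z^U+y^U)>0\qquad(a\in\mathcal R_U).$$

For $a\notin\mathcal R_U$ we have $s_a(z^U+y^U)=s_a(z^U)\ge0$. The average of the points $z^U+y^U$ therefore lies in $z+W_S$ and has positive slack on all of $\mathcal R_S$. This contradicts the tightness of $S$, and proves the claim.

By (4), there is a linear form $\lambda$ on $W_S$ which vanishes on $W_U$ for every child $U$ and satisfies $\lambda(x^U)=1$ for every child $U\ne U_0$. Choose $z^*\in F$ minimizing $\lambda(z^*-z)$. If a child $U\ne U_0$ were not tight at $z^*$, then (5) would give a point of $F$ with a smaller value. So all children of $S$ are tight at $z^*$. The slacks outside $\mathcal R_S$ are the same at $z^*$ as at $z$.

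*Step 3.* Begin with a minimizer of $\ell$ on $T_q$ and the partition of $[n]$ into roots. While the partition has a nonsingleton member, apply Step 2 to it and replace it by its children. The other members remain tight, and the point remains in $T_q\cap(\bar z+W)$. At the end all singletons are tight, so the point is a $D$-least solution. $\square$

The next theorem is the main result. It shows that nested Z-systems account for every instance of the least element property under (B), and even for a property that appears weaker.

THEOREM 2. *Let $N$ be a vertical block matrix of type $(m_1,\dots,m_n)$, and let $D$ be a convex cone satisfying (B). The following statements are equivalent.*

*(a) $(N,D)$ has a nested Z-system.*

*(b) Whenever $T_q\ne\emptyset$, GLCP$(q,N)$ has a solution which is a $D$-least element of $T_q$.*

*(c) For each $q$ and each $z\in T_q$, GLCP$(q,N)$ has a solution $\bar z\preceq z$.*

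*(d) $\dim C(S)\ge|S|$ for every $S\subseteq[n]$.*

*(e) For every nonempty $S\subseteq[n]$, GLCP$(q_S,N)$ has a solution $\bar z\preceq e_S$.*

*Proof.* (a)→(b) is Theorem 1, and (b)→(c)→(e) are immediate.

(c)→(d): Suppose that $\dim C(S)<|S|$. For each selection of rows $a_j\in\mathcal R_j$, $j\in S$, the set

$$\{(a_jx)_{j\in S}:x\in C(S)\}$$

lies in a proper subspace of $R^S$. There are finitely many selections. So we can choose positive numbers $\beta_a$, $a\in\mathcal R_S$, such that for no selection does $(\beta_{a_j})_{j\in S}$ lie in the corresponding subspace. Put $\beta_a=0$ for $a\notin\mathcal R_S$.

There are $z$ and $q$ with $s_a(z)=\beta_a$ for all rows $a$: the unit rows determine $z$, and the other rows then determine $q$. By (c), there is a solution $\bar z$ with $x=z-\bar z\in D$. Now $s_a(\bar z)=\beta_a-ax$. Feasibility of $\bar z$ gives $x\in C(S)$. Complementarity gives rows $a_j\in\mathcal R_j$ with $a_jx=\beta_{a_j}$ for all $j\in S$. This contradicts the choice of $\beta$.

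(d)→(a) and (e)→(a): We first show that either hypothesis implies

$$C(S)\not\subseteq W_S\quad\text{for every root }S\text{ of every partial system}.\tag{6}$$

Under (d), this follows from Lemma 1(c). Under (e), put $x=e_S-\bar z$. As above, $x\in C(S)$, and for each $j\in S$ some $a\in\mathcal R_j$ has $ax=1$. By Lemma 1(b), $x\notin W_S$.

We now construct a nested Z-system from (6). Throughout, we keep a partial system in which $\dim W_S=|S|-1$ for each root. Initially its nodes are the singletons.

For each current root $S$, choose $x^S\in C(S)\setminus W_S$. Consider any relation

$$\sum_{S\text{ a root}}v_S=0,\qquad v_S=t_Sx^S+y_S,\quad y_S\in W_S.\tag{7}$$

Let $\mathcal A$ be a set of roots such that $t_S\ge0$ for $S\in\mathcal A$ and $t_S\le0$ for the other roots. Let $A$ be the union of its members. Then

$$\sum_{S\in\mathcal A}v_S=\sum_{S\notin\mathcal A}(-v_S)\in C(A)\cap C([n]\setminus A)=C(\emptyset)=\{0\}.\tag{8}$$

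Apply (8) with all $t_S=0$ and with $\mathcal A$ a single root. It shows that $W$ is the direct sum of the spaces $W_S$ of the roots. Hence $\dim(R^n/W)$ equals the number of roots. If the root vectors are linearly independent modulo $W$, condition (iii) holds and we have a nested Z-system.

Otherwise, choose a minimal set $\mathcal A$ of roots whose vectors are dependent modulo $W$. There is a relation (7) in which $t_S\ne0$ exactly for $S\in\mathcal A$, and at least one $t_S$ is positive. By (8), the roots with $t_S>0$ already have dependent vectors modulo $W$. Minimality gives $t_S>0$ for all $S\in\mathcal A$. Then (8) gives

$$\sum_{S\in\mathcal A}v_S=0.$$

For $S\in\mathcal A$ we have $v_S\in C(S)\setminus W_S$. In particular $v_S\ne0$, so $|\mathcal A|\ge2$.

Add the union $A$ of the members of $\mathcal A$ as a new node. Assign the vector $v_S$ to each of its children $S\in\mathcal A$, and discard the vectors chosen for the other roots. The result is a partial system.

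The space $W_A$ contains $\bigoplus_{S\in\mathcal A}W_S$. Its image modulo the old space $W$ has dimension $|\mathcal A|-1$, by minimality. So $\dim W_A\ge|A|-1$, and equality holds by Lemma 1(c).

The number of roots has decreased. After at most $n-1$ such steps, the construction ends with a nested Z-system. $\square$

REMARKS: For $D=R^n_+$, the cone $C(\{k\})$ is nonzero exactly when the $k$-th column of $N$ is nonpositive outside block $k$. So (d) implies that $N$ is a vertical block Z-matrix. Conversely, for such a matrix the unit vectors form a nested Z-system. This recovers [7, Theorem 2].

For $D=\{x:p^Tx\ge0\}$ satisfying (B), statement (b) says that for each feasible $q$, at least one minimizer of $p^Tz$ on $T_q$ is a solution. The linear programs of [11, 12] have the stronger property that all their minimizers are solutions.

Condition (d) has the form of Hall's marriage condition. By Rado's theorem [13], a system with only singleton nodes exists exactly when $\dim\sum_{j\in S}C(\{j\})\ge|S|$ for all $S$. In (d) this sum is replaced by the possibly larger cone $C(S)$. The merging of roots resembles the shrinking of cycles in Edmonds' branching algorithm [8].

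Although (d) and (e) each consist of exponentially many conditions, they can be decided efficiently. We use the standard facts that a rational linear program can be solved in polynomial time, with an optimal vertex when one exists, and that vertices have polynomial encoding size [14].

THEOREM 3. *Let $N$ and $G$ be rational, let $D=\{x:Gx\ge0\}$, and suppose that (B) holds. In polynomial time one can either construct a nested Z-system or find a set $S$ for which both (d) and (e) of Theorem 2 fail. In the first case, for any rational $q$, one can in polynomial time find a $D$-least solution of GLCP$(q,N)$ or determine that $T_q=\emptyset$.*

*Proof.* Follow the construction in the proof of Theorem 2. To find $x^S$, maximize $h^Tx$ and $-h^Tx$ over the polytope $C(S)\cap[-1,1]^n$, for each $h$ in a basis of $W_S^\perp$.

If all optimal values are zero, then $C(S)\subseteq W_S$. The proof of (6) shows that (d) and (e) both fail for this $S$. Otherwise, take as $x^S$ an optimal vertex with a nonzero value.

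These vertices have size bounded by a fixed polynomial in the size of $(N,G)$. Replacing $x^S$ by $v_S$ does not change $W_S+Rx^S$. Hence every $W_S$ has a basis consisting of such vertices, and we retain these bases. Each minimal dependent set, relation (7) and vector $v_S$ is then obtained by Gaussian elimination on a matrix of such vertices. So sizes do not accumulate, and there are at most $n$ rounds.

Given $q$, minimize $\ell$ over $T_q$. This either detects infeasibility or yields an optimal vertex. Then follow Step 3 of the proof of Theorem 1. At a nonsingleton node, try each child as $U_0$, minimize the corresponding form $\lambda$, and test whether all children are tight at the minimizer. Each tightness test is a linear program. Step 2 guarantees that some trial succeeds. There are fewer than $2n$ nodes, so the number of linear programs is polynomial.

It remains to bound the size of the successive points. Let the columns of $H$ be the retained basis of $W_S$. We take the new point to be $z+Hu$, where $u$ is a vertex of

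$$\{u:s_a(z+Hu)\ge0\text{ for all rows }a\}.$$

Solving the equations that define this vertex shows that the new point equals $Ez+g$. Here the sizes of $E$ and $g$ are bounded by a polynomial in the size of $(N,G,q)$, independently of $z$. At most $n-1$ such affine maps are composed, so all points have polynomial size. $\square$

When $D=R^n$, every feasible point is $D$-least. Statement (b) of Theorem 2 then says only that feasibility implies solvability.

THEOREM 4. *Suppose that $x\ge0$ and $Nx\ge0$ imply $x=0$; equivalently, all feasible regions are bounded. The following statements are equivalent.*

*(a) $N$ is a $Q_0$-matrix.*

*(b) For each $S\subseteq[n]$, the cone $\{x:x_j\ge0,\ N^jx\ge0\text{ for all }j\notin S\}$ has dimension at least $|S|$.*

*(c) GLCP$(q_S,N)$ has a solution for each nonempty $S\subseteq[n]$.*

*(d) $(N,R^n)$ has a nested Z-system.*

*For rational $N$ these statements can be decided in polynomial time. If they fail, a feasible $q$ without a solution can be found in polynomial time. If they hold, every feasible GLCP$(q,N)$ with rational $q$ can be solved in polynomial time.*

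*Proof.* Apply Theorems 2 and 3 with $D=R^n$. The cone in (b) is $-C(S)$. $\square$

We next locate the hidden Z-matrices within this theory. That they have the least element property for a simplicial cone is known [4, 12]. For square matrices, part (ii) below is a companion to the nondegenerate analysis in [6].

THEOREM 5. *(i) Let $D$ be a convex cone with $D\cap(-D)=\{0\}$. Statement (b) of Theorem 2 holds if and only if (B) holds and $(N,D)$ has a nested Z-system whose nodes are all singletons. A cone with these properties exists if and only if $N$ is hidden Z.*

*(ii) Suppose that every $n$ of the $m+n$ rows in $\mathcal R_{[n]}$ are linearly independent. Then $N$ is a $Q_0$-matrix if and only if it is a Q-matrix or hidden Z.*

*Proof.* (i) Suppose that (b) holds, and let $\bar z$ be $D$-least in $T_0$. If $x\in C(\emptyset)$, then $\bar z-x\in T_0$. So $-x\in D$, and hence $x=0$. Thus (B) holds, and Theorem 2 gives a nested Z-system. By Lemma 1, $W_S\subseteq D\cap(-D)=\{0\}$ and $\dim W_S=|S|-1$. So all nodes are singletons. The converse is Theorem 1.

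Now let $X$ be a nonsingular Z-matrix such that $NX$ is a vertical block Z-matrix. By Ville's theorem of the alternative, vectors $r,s$ as in Definition 1 exist if and only if there is no nonzero $v\ge0$ with $Xv\le0$ and $NXv\le0$. This is condition (B) for the cone $XR^n_+$.

If the columns of $X$ lie in a cone $D$ satisfying (B), then $XR^n_+$ also satisfies (B), so $N$ is hidden Z. Conversely, for a hidden Z-matrix we may take $D=XR^n_+$.

(ii) Q-matrices belong to $Q_0$, and so do hidden Z-matrices by (i).

For the converse, consider a set of rows for which the strict system $ax<0$ has no solution. By Gordan's theorem these rows have a nontrivial nonnegative dependency. By assumption it involves at least $n+1$ rows, and they span the space. All of them vanish on any solution of the weak system $ax\le0$. So the weak system has only the zero solution.

Let $N$ be a $Q_0$-matrix. If some $x$ has $ax<0$ for all rows, then every $T_q$ is nonempty and $N$ is a Q-matrix. Otherwise (B) holds for $D=R^n$, by the preceding paragraph. Theorem 2 then gives $C(\{j\})\ne\{0\}$ for each $j$. By the same paragraph, each $C(\{j\})$ has an interior point. We may therefore choose linearly independent vectors $x^{\{j\}}\in C(\{j\})$, and the argument in (i) shows that $N$ is hidden Z. $\square$

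Without the independence assumption, nonsingleton nodes are needed even for square matrices.

EXAMPLE 1. Let $D=R^3$ and

$$N=\begin{bmatrix}0&-1&0\\1&0&0\\-1&0&-1\end{bmatrix},$$

with all blocks of size one. The feasible regions are bounded. The vectors

$$x^{\{1\}}=-e_2,\qquad x^{\{2\}}=e_2,\qquad x^{\{1,2\}}=e_1,\qquad x^{\{3\}}=e_3$$

form a nested Z-system, so $N$ is a $Q_0$-matrix. However, $C(\{1\})$ and $C(\{2\})$ are the rays generated by $-e_2$ and $e_2$. Any $X$ as in Definition 1 would be singular, so $N$ is not hidden Z.

The difference cannot be bridged by a short list of cost vectors. For $q=(1,1,1)^T$ the feasible region is the prism

$$\{z\ge0:z_1+z_3\le1,\ z_2\le1\},$$

and all solutions have $z_2=0$. For $q=(1,-1,2)^T$ it is the translate of this prism by $e_1$, and all solutions have $z_2=1$.

The direct sum of $k$ copies of $N$ therefore has $2^k$ instances whose feasible regions are translates of one polytope, and whose solutions lie in pairwise disjoint faces of that polytope. A fixed cost vector can have only solutions as minimizers in at most one of these instances. So $2^k$ cost vectors would be needed to treat them in the manner of [11], while Theorem 4 solves each in polynomial time.

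The last two examples concern (B) with $D=R^n$. In both, the recession cone of the feasible regions is a single ray.

EXAMPLE 2. Let

$$N^1=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad N^2=\begin{bmatrix}0&0\end{bmatrix}.$$

The cones $C(\{1\})$, $C(\{2\})$ and $C(\{1,2\})$ have dimensions $2$, $1$ and $2$, so the dimension condition holds. For $q=(-1,1,1)^T$ the problem is feasible. But every feasible point has $z_2=1$ and $N^2z+q^2=1$, so there is no solution. Hence (B) cannot be omitted from Theorem 2.

EXAMPLE 3. We use a standard formulation of symmetric games. Let $A\ge0$ be square, let $e$ be a vector of ones, and put

$$N=\begin{bmatrix}-A&e\\-e^T&0\end{bmatrix},\qquad z=\begin{bmatrix}x\\v\end{bmatrix},\qquad q=\begin{bmatrix}c\\\gamma\end{bmatrix},$$

with all blocks of size one. Feasibility requires $\gamma\ge0$. In that case the variational inequality for $x\mapsto c-Ax$ on the compact set $\{x\ge0:e^Tx\le\gamma\}$ has a solution, by Brouwer's theorem (see [5]). Together with the multiplier $v$ of the constraint $e^Tx\le\gamma$, it solves the complementarity problem. So $N$ is a $Q_0$-matrix.

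For $c=-e$ and $\gamma=1$, every solution has $v>0$ and $e^Tx=1$. It also has $(Ax)_i\le v-1$, with equality when $x_i>0$. Thus $x$ is a symmetric equilibrium of the game $(A,A^T)$. Computing one is PPAD-hard, by [2] and the usual symmetrization of bimatrix games. Unless all PPAD problems are polynomially solvable, the last assertion of Theorem 4 therefore fails as soon as one recession direction is allowed.

## 4. Conclusions

The least element characterization of vertical block Z-matrices has been extended to every cone preorder under which no feasible region contains a descending half-line. The exact condition is $\dim C(S)\ge|S|$ for all $S$, and it is equivalent to the existence of a nested Z-system. For rational data and a polyhedral cone, such a system can be found in polynomial time when it exists, and it yields a least solution through a sequence of linear programs.

Cones without lines lead exactly to the hidden Z-matrices. Allowing lines gives a strictly larger class, which contains every $Q_0$-matrix with bounded feasible regions. We have not characterized the $Q_0$-matrices with unbounded feasible regions. Examples 2 and 3 show that a single recession direction can already invalidate the dimension criterion and make the computation of a solution PPAD-hard.
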